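# Feedback Spiking Neural Networks with Time-Varying Inputs: Equilibrium Paths and an Asymptotically Sharp Spectral-Norm Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback spiking neural networks can be trained by implicit differentiation of a fixed-point equation for their firing rates. The justification given by Xiao et al. needs inputs whose averages converge, and they left varying inputs open. We treat arbitrary inputs for discrete-time leaky integrate-and-fire neurons with unit threshold, reset by subtraction, leak factor $\lambda$, and synaptic and membrane time constants $\tau_s\le\tau_m$. The key quantity is an arithmetic–geometric mean,
$$\Gamma=(1-\lambda)\,\mathrm{AGM}(\tau_m,\tau_s).$$
Suppose the feedback matrix satisfies $\|W\|_2\le\gamma<\Gamma$. Then, for every input, width and sequence length, the weighted firing rates are within root-mean-square distance $\frac{\Gamma}{\Gamma-\gamma}(\tau_m\tau_s)^{-1/2}$ of an explicit *equilibrium path*. The implicit gradients of this path are bounded, and they predict the change of a Lipschitz loss of the spiking network up to an error of the same order.

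In the limit of fine time steps, the threshold is optimal in the worst case within a factor of two. It is exact for equal time constants. It is asymptotically exact for fast synapses, where it behaves like $\pi/(2\ln(\tau_m/\tau_s))$. Above our upper bound on the threshold, the firing rates of suitably designed networks, driven by suitable bounded inputs, run any finite automaton on words of unbounded length. For the instantaneous synapses of Xiao et al., this happens under every positive bound on $\|W\|_2$ once $\tau_m$ is large enough.

## 1 Introduction

Spiking neural networks (SNNs) communicate by binary events, which makes them attractive for processing sound and video at low energy. The same events make them hard to train, because the output is a piecewise constant function of the weights. The usual remedy is to backpropagate with a surrogate derivative [9], which in general carries no guarantee about the loss of the spiking network.

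Xiao et al. [1] proposed another route for feedback SNNs (FSNNs). They assume that the average input converges, that the feedback matrix satisfies $\|W\|_2<1$ in units of the firing threshold, and that a residual part of the membrane potential stays bounded. The firing rates then approach the solution of a fixed-point equation, up to a bounded error for leaky neurons. The network is trained by implicit differentiation on this equilibrium (IDE). The first assumption excludes signals such as speech, and the closing discussion of [1] asks how an equilibrium should be defined and used for them.

For ordinary recurrent networks with 1-Lipschitz activations, the condition $\|W\|_2<1$ also covers varying inputs: the network forgets its past and errors do not accumulate [11, 12]. One might expect the same of an FSNN. However, a silent spiking neuron stores its input and releases the effect later, at a time that the input can choose. Since different neurons release at different times, many weak connections can act as an amplifier.

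In this work, we determine how strong this amplifier can be. Our contributions are as follows.

1. We define an equilibrium path for arbitrary inputs. Below the threshold $\Gamma$, the spiking network follows it with a root-mean-square error that does not depend on the width, the sequence length or the input (Theorem 1). No assumption on membrane potentials is needed.
2. Under the same condition we extend IDE to sequences. The implicit gradients cannot explode, can be truncated in time, and control Lipschitz losses of the actual spiking network (Theorem 2).
3. In the limit of fine time steps, we show that $\Gamma$ is the worst-case threshold within a factor of two. The constant is exact for equal time constants and asymptotically exact for fast synapses (Theorem 3).
4. In the same limit and above our upper bound, FSNNs run arbitrary finite automata in their firing rates (Theorem 4). For the neuron model of [1], no fixed positive bound on $\|W\|_2$ excludes this.

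## 2 Related Work

**Firing Rates of Spiking Neural Networks.** For static inputs, convergence of firing rates has been studied for networks that solve optimization problems [4, 5] and for contractive feedback networks [1]. The analysis of online training in [6] also assumes convergent inputs. Spike coding networks [7, 8] follow prescribed continuous dynamics by means of specially structured connections. The closest work on varying inputs is by Oh and Lee [3]. Their Corollary 2.4 bounds the distance from the firing rates to the *instantaneous* fixed point. It assumes a contraction in the maximum-row-sum norm, which for dense matrices of width $n$ can exceed the spectral norm by a factor of order $\sqrt n$. It also contains a lag term, which is of order one when the target moves appreciably within one membrane time constant. We allow every input and use the spectral norm, which is the norm constrained in [1]. Replacing the spike function by a continuous function in the forward pass is a known device; see, for example, [10]. Our contribution is the uniform comparison with the spiking network and the range in which it holds.

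**Stability of Recurrent and Asynchronous Systems.** Contractive recurrent networks have the echo state property [11] and can be approximated by machines of definite memory, which are weaker than finite automata [12]. Our linearized network is an asynchronous iteration with leak. It is classical that Euclidean contraction does not ensure convergence of asynchronous iterations [13], and related failures of uniqueness occur for oblique reflection in an orthant [14]. Quadratic inequalities for irregular sample-and-hold operators are studied in [15]. The growth rate $\frac2\pi\ln(\cdot)$ is familiar from triangular truncation of matrices [16], which suggested our circulant construction. We also borrow the bounded-state argument of sigma–delta modulation [17], the storage of bits in oscillation phases from the parametron [18], and the chain rule along paths from [19].

## 3 Preliminaries

### 3.1 Spiking Neural Network Models

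Sequences are indexed by $t\in\mathbb Z$, and network variables vanish for $t\le0$. For $0\le\rho<1$, define the filter
$$(K_\rho e)[t]=(1-\rho)\sum_{j\ge0}\rho^je[t-j].$$
Fix a membrane leak factor $\lambda$ and a synaptic decay factor $\mu$ with $0\le\mu\le\lambda<1$. We write
$$h=1-\lambda,\qquad \hat e=K_\lambda e,\qquad (Ge)[t]=(K_\mu e)[t-1].$$
An FSNN of $n$ leaky integrate-and-fire (LIF) neurons with input $x[t]\in\mathbb R^n$ is given by
$$I=WGs+x,\qquad s[t]=H\big(\lambda u[t-1]+I[t]-1\big),\qquad u[t]=\lambda u[t-1]+I[t]-s[t].\tag{1}$$
Here $H$ is the Heaviside function with $H(0)=1$. Input weights, biases and initial potentials are absorbed into $x$.

The sequence $\hat s$ is the weighted firing rate. The case $\mu=0$ is the discrete LIF model of [1], whose weighted rate is $\hat s[t]/(1-\lambda^t)$. The case $\mu>0$ is the current-based model commonly used for sequences [9].

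The time constants, measured in steps, are
$$\tau_m=\frac{1+\lambda}{2(1-\lambda)},\qquad \tau_s=\frac{1+\mu}{2(1-\mu)}.$$
Over a horizon $T$ we measure errors by $\|e\|_{\rm rms}^2=\frac1{nT}\sum_{t=1}^T\|e[t]\|_2^2$.

We use two classical facts about the arithmetic–geometric mean [20]:
$$\frac1{\mathrm{AGM}(a,b)}=\frac2\pi\int_0^{\pi/2}\frac{d\phi}{\sqrt{a^2\cos^2\phi+b^2\sin^2\phi}},\qquad \mathrm{AGM}(1,\varepsilon)\sim\frac{\pi}{2\ln(1/\varepsilon)}\quad(\varepsilon\to0).\tag{2}$$

### 3.2 Implicit Differentiation for Static Inputs

Let $\sigma(z)=\min(1,\max(0,z))$. For a constant input, the equilibrium of [1] solves $a=\sigma(Wa+x)$. Let $\Theta$ be the diagonal matrix of slopes of $\sigma$ at this point. As in deep equilibrium models [2], the derivative of $a$ with respect to $x$ is $(\mathrm{Id}-\Theta W)^{-1}\Theta$. Its norm is at most $1/(1-\|W\|_2)$. We seek analogues of the equation, the derivative and the bound for sequences.

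## 4 IDE for Time-Varying Inputs

We first derive the equilibrium path and then describe training. All proofs are in the appendices.

### 4.1 Derivation of Equilibrium Paths

Define the *rate neuron* $a=\Phi(I)$ by
$$z[t]=\lambda v[t-1]+I[t],\qquad a[t]=\sigma(z[t]),\qquad v[t]=z[t]-a[t].\tag{3}$$
The following lemma takes the place of the boundedness assumption in [1].

**Lemma 1.** *If a spiking neuron and a rate neuron receive the same current, then $0\le u[t]-v[t]<1$ and $0\le\hat a[t]-\hat s[t]<h$ for all $t$.*

The *equilibrium path* is the solution of the fixed-point equation on sequences
$$a^*=\Phi(WGa^*+x).\tag{4}$$
It exists and is unique because $G$ contains a delay. It also extends the static equilibrium. In a stationary state of the recursion, $hv=I-a$ and $a=\sigma(a+v)$. The second condition depends on $v$ only through its sign, so it is equivalent to $a=\sigma(I)=\sigma(Wa+x)$.

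The question is whether feedback amplifies the errors of Lemma 1. For a *mask* $\theta[t]\in[0,1]$, let $S_\theta$ be the linear map obtained by replacing $\sigma(z[t])$ with $\theta[t]z[t]$ in Eq. (3). On vectors, each neuron has its own mask. Taking secant slopes of $\sigma$ shows that any two currents satisfy
$$\Phi(I)-\Phi(I')=S_\theta(I-I')\quad\text{for some mask }\theta.\tag{5}$$
Put $f=\hat I$ and $g=K_\lambda S_\theta I$. In the linear recursion, $hv=f-g$ and $hz[t]=f[t]-\lambda g[t-1]$. Therefore
$$g[t]=\theta[t]f[t]+(1-\theta[t])\,\lambda g[t-1].\tag{6}$$
The linearized neuron thus samples its input and holds the sample with leak. One sample can persist for about $\tau_m$ steps, so the $\ell^2$ gain from $f$ to $g$ can be of order $\sqrt{\tau_m}$. We need a better norm.

Let $\tilde e(\omega)=\sum_te[t]e^{-i\omega t}$ and
$$N_\tau(\omega)=\cos^2(\omega/2)+4\tau^2\sin^2(\omega/2).$$
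The frequency responses of $K_\lambda$ and $G$ have moduli $k_m=N_{\tau_m}^{-1/2}$ and $k_s=N_{\tau_s}^{-1/2}$. Define
$$\|e\|_*^2=\frac1{2\pi}\int_{-\pi}^{\pi}|\tilde e|^2k_mk_s\,d\omega,\qquad \|e\|_\circ^2=\frac1{2\pi}\int_{-\pi}^{\pi}|\tilde e|^2\frac{k_m}{k_s}\,d\omega .$$
Since $k_m\le k_s\le(\tau_m/\tau_s)k_m$, we have
$$\|\hat e\|_2\le\|e\|_*\le\sqrt{\tau_m/\tau_s}\,\|\hat e\|_2,\qquad \|Ge\|_\circ=\|e\|_*,\qquad \|e\|_\circ\le\|e\|_2.\tag{7}$$
Finally, set
$$\Gamma=(1-\lambda)\,\mathrm{AGM}(\tau_m,\tau_s)=\tfrac{1+\lambda}2\,\mathrm{AGM}(1,\tau_s/\tau_m).$$

**Proposition 1.** *For every finitely supported mask $\theta$ and every square-summable current $I$, we have $\|S_\theta I\|_*\le\Gamma^{-1}\|I\|_\circ$.*

These are Hilbert norms that do not depend on the mask. The inequality can therefore be summed over neurons and combined with a bound on $\|W\|_2$, with no loss in the width.

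**Theorem 1.** *If $\|W\|_2\le\gamma<\Gamma$, then for every width $n$, horizon $T$ and input $x$,*
$$\|\hat s-\hat a^*\|_{\rm rms}\le E_0:=\frac{\Gamma}{\Gamma-\gamma}\cdot\frac1{\sqrt{\tau_m\tau_s}}.$$

For a fixed ratio $\tau_s/\tau_m$, the order $1/\tau_m$ cannot be improved. An isolated neuron with input $x\equiv h$ never fires, whereas $\hat a^*[t]\to h$.

### 4.2 Training on the Equilibrium Path

On sequences of length $T$, define
$$\mathcal J_\theta=K_\lambda(\mathrm{Id}-S_\theta WG)^{-1}S_\theta .$$
Let $\mathcal L$ be a continuously differentiable function of the weighted rates. With the mask $\theta=\mathbf 1\{0<a^*<1\}$, the *implicit gradients* are
$$\nabla_x=\mathcal J_\theta^{\top}\nabla\mathcal L(\hat a^*),\qquad \nabla_W=\sum_{t=1}^T\nabla_x[t]\,(Ga^*)[t]^\top.\tag{8}$$
As in the static case, $\nabla_x$ solves a second fixed-point equation along the reversed connections:
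$$\nabla_x=S_\theta^\top\big(G^\top W^\top\nabla_x+K_\lambda^\top\nabla\mathcal L\big).$$
Because Eq. (4) is causal, one backward sweep through Eq. (3) solves it.

**Theorem 2.** *Let $\gamma<\Gamma$ and $c=(\Gamma-\gamma)/(8\Gamma)$.*

*(a) If $\|W\|_2\le\gamma$, then $\|\mathcal J_\theta\|_2\le1/(\Gamma-\gamma)$ for every mask, width and horizon. For $D\ge0$, the block of $\mathcal J_\theta$ from inputs at times $\le t_0$ to outputs at times $\ge t_0+D$ has norm at most $3(1+ch)^{-D}/(\Gamma-\gamma)$.*

*(b) Let $\mathcal L$ also be 1-Lipschitz for $\|\cdot\|_{\rm rms}$. Let $(W_\alpha,x_\alpha)_{0\le\alpha\le1}$ be a Lipschitz path of parameters with $\|W_\alpha\|_2\le\gamma$, and let $s_\alpha$ be the corresponding spike trains. Then*
$$\Big|\mathcal L(\hat s_1)-\mathcal L(\hat s_0)-\int_0^1\big(\langle\nabla_W,\dot W_\alpha\rangle+\langle\nabla_x,\dot x_\alpha\rangle\big)\,d\alpha\Big|\le2E_0 .$$

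Part (b) says that any decrease predicted by the implicit gradients along a training path is realized by the spiking network, up to $2E_0$. This error does not grow with the length of the path.

Part (a) allows the backward sweep to be truncated to a window whose length does not depend on $T$. It also shows that the equilibrium path forgets old inputs exponentially fast, because Eq. (5) gives $\hat a^*(x)-\hat a^*(x')=\mathcal J_\theta(x-x')$ for some mask.

Table 1 lists some values of $\Gamma$. The experiments of [1] allow a feedback matrix of norm up to $1/2$ in our units. For a single-layer network, a moderate synaptic filter brings that bound within the scope of Theorems 1 and 2.

**Table 1.** The threshold $\Gamma$. The first two columns are the LIF settings of [1].

| $\lambda$ | 0.95 | 0.99 | 0.99 | 0.99 | 0.99 |
|---|---|---|---|---|---|
| $\mu$ | 0 | 0 | 0.96 | 0.98 | 0.99 |
| $\Gamma$ | 0.303 | 0.234 | 0.555 | 0.723 | 0.995 |

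## 5 Sharpness of the Threshold

### 5.1 Failure of the Rate Description

A *fine-step limit with ratio $\varepsilon\in[0,1]$* is a sequence of pairs $(\lambda,\mu)$ with $\tau_m\to\infty$ and $\tau_s/\tau_m\to\varepsilon$. "Eventually" means for all sufficiently late members of this sequence.

Let $\mathcal E(\gamma)$ be the supremum of $\|\hat s-\hat a^*\|_{\rm rms}$ over all $n$, $T$, $x$ and $\|W\|_2\le\gamma$. With $\omega_k=\pi k/\Delta$, define
$$\Lambda(\varepsilon)=\sup_{\Delta>0}\frac{1+e^{-\Delta}}{\Delta}\sum_{k\in2\mathbb Z+1}\frac1{\sqrt{(1+\omega_k^2)(1+\varepsilon^2\omega_k^2)}},\qquad \gamma_+(\varepsilon)=\min\Big(1,\frac1{\Lambda(\varepsilon)}\Big).\tag{9}$$

**Theorem 3.** *Consider a fine-step limit with ratio $\varepsilon$.*

*(a) If $\gamma<\mathrm{AGM}(1,\varepsilon)$, then $\mathcal E(\gamma)=O(1/\tau_m)$.*

*(b) If $\gamma>\gamma_+(\varepsilon)$, then $\liminf\mathcal E(\gamma)>0$. Moreover, there are a fixed matrix with $\|W\|_2\le\gamma$ and constants $c,C>0$ such that the following holds eventually. There are two inputs, bounded by $C$, arbitrarily close in the supremum norm and equal after a finite time, whose firing rates satisfy $\liminf_{T\to\infty}\|\hat s-\hat s'\|_{\rm rms}\ge c$.*

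*(c) We have*
$$\mathrm{AGM}(1,\varepsilon)\le\gamma_+(\varepsilon)\le\min\big(1,\,2\,\mathrm{AGM}(1,\varepsilon)\big).$$
*In particular $\gamma_+(1)=1$ and $\gamma_+(0)=0$. As $\varepsilon\to0$,*
$$\gamma_+(\varepsilon)\sim\mathrm{AGM}(1,\varepsilon)\sim\frac{\pi}{2\ln(1/\varepsilon)}.$$

The second statement in (b) shows that the failure does not come from our choice of Eq. (4). It affects every rate model that is uniformly continuous as a map between bounded infinite sequences.

The model of [1] has $\varepsilon=0$. Its worst-case error therefore has a positive floor, however fine the time steps are.

**Corollary 1.** *Let $\mu=0$. There are absolute constants $c,C>0$ such that, for all sufficiently small $\gamma>0$,*
$$e^{-C/\gamma}\le\liminf_{\lambda\to1}\mathcal E(\gamma)\le\limsup_{\lambda\to1}\mathcal E(\gamma)\le e^{-c/\gamma}.$$

### 5.2 Finite Automata above the Threshold

To *present* a waveform $X:[0,\infty)\to\mathbb R^n$ with $X(0)=0$ means to choose the input with $\hat x[t]=X(ht)$. If $X$ is bounded and Lipschitz, then the currents $x[t]=(X(ht)-\lambda X(ht-h))/h$ are bounded independently of $\lambda$.

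**Theorem 4.** *Let $\gamma>\gamma_+(\varepsilon)$, and let a deterministic finite automaton be given. There exist*

- *a matrix $W$ with $\|W\|_2\le\gamma$ and a designated neuron $i_q$ for each state $q$,*
- *numbers $\underline b<\overline b$ and $D>0$, and*
- *a start waveform and one waveform for each letter, all Lipschitz, of duration $D$ and joining continuously,*

*such that the following holds eventually in every fine-step limit with ratio $\varepsilon$. Present the start waveform followed by the waveforms of any word, of any length. At the last step of each letter, $\hat s_{i_q}\ge\overline b$ if the automaton is in state $q$, and $\hat s_{i_q}\le\underline b$ otherwise.*

For example, take the neurons of [1] and the bound $\|W\|_2\le0.01$. For all $\lambda$ close enough to 1, one fixed network reports the parity of an arbitrarily long bit stream in its firing rates, with a fixed margin. A contractive ordinary recurrent network cannot do this, since the influence of the first bit tends to zero.

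## 6 Conclusion

Equilibrium training extends from convergent inputs to arbitrary sequences when the spectral norm is below $\Gamma$, with guarantees that are uniform in width and sequence length. In the fine-step limit, the familiar bound 1 is correct when synapses are as slow as the membrane. As synapses become faster, the admissible norm decreases like $\pi/(2\ln(\tau_m/\tau_s))$. Above our upper bound, the same neurons can keep and process information indefinitely in their firing rates.

## Appendix A: Proof of Lemma 1 and Proposition 1

### A.1 Proof of Lemma 1

Assume $0\le u[t-1]-v[t-1]<1$, and put $d=\lambda(u[t-1]-v[t-1])\in[0,1)$. The neuron fires exactly when $z[t]\ge1-d$, and
$$u[t]-v[t]=d+\sigma(z[t])-s[t].$$
If it fires, then $1-d\le\sigma(z[t])\le1$, so this quantity lies in $[0,d]$. Otherwise $0\le\sigma(z[t])<1-d$, and it lies in $[d,1)$. This proves the first claim by induction. The second follows from $hu=\hat I-\hat s$ and $hv=\hat I-\hat a$. ∎

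### A.2 A Sampling Inequality

Fix times $t_1<\dots<t_L$. Let $C_\rho=(\rho^{|t_j-t_k|})_{j,k}$. Define the matrix $D$ by $(Df)_1=f_1$ and $(Df)_k=f_k-\lambda^{t_k-t_{k-1}}f_{k-1}$ for $k\ge2$.

**Lemma 2.** *If $0\le\rho,\rho'\le\lambda<1$, then $\|C_{\rho'}^{1/2}DC_\rho^{1/2}\|_2\le2$.*

*Proof.* By continuity we may take $\rho=e^{-q}$, $\rho'=e^{-p}$ and $\lambda=e^{-\ell}$, with $p,q\ge\ell>0$. Transposing and reversing time exchanges $\rho$ and $\rho'$, so we may assume $q\le p$. It suffices to prove that, for all $f,\psi\in\mathbb R^L$,
$$f^\top C_\rho^{-1}f+\psi^\top C_{\rho'}^{-1}\psi-\psi^\top Df\ge0.\tag{10}$$

**Reduction to one gap.** Add the times $t_0=-\infty$ and $t_{L+1}=\infty$, at which $f$ and $\psi$ vanish. For a gap of length $\Delta$ between consecutive times, write the values at its left and right ends as $f_\mp=m\mp d$ and $\psi_\mp=m'\mp d'$. Put
$$r=e^{-q\Delta},\qquad Q=\tanh\tfrac{q\Delta}2=\tfrac{1-r}{1+r},\qquad P=\tanh\tfrac{p\Delta}2 .$$
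Each of $md$, $m'd'$ and $md'+m'd$ telescopes to zero when summed over the gaps.

The matrix $C_\rho$ is the covariance of a Gauss–Markov chain. Hence $f^\top C_\rho^{-1}f$ is the sum over the gaps of
$$\frac{(f_+-rf_-)^2}{1-r^2}=\frac{(Qm+d)^2}{Q}=Qm^2+\frac{d^2}Q+2md,$$
and likewise for $\psi$. Define
$$\mathcal N=Qm^2+\frac{d^2}Q+Pm'^2+\frac{d'^2}P,\qquad \vartheta=\frac\ell q,\qquad \beta=\frac q{p+q}\le\frac12 .$$
The left side of Eq. (10) is then the sum over the gaps of $\mathcal N-\psi_+(f_+-r^\vartheta f_-)$. Set
$$\mathcal Q_1=\mathcal N-\psi_+(f_+-rf_-)+2md,$$
$$\mathcal Q_0=\mathcal N-\psi_+(f_+-f_-)+2\beta(md'+m'd)-2\beta md+2(1-\beta)m'd'.$$
The numbers $\vartheta$ and $\beta$ are the same for all gaps, so the added terms telescope. It therefore suffices to show, for each gap, that
$$(1-\vartheta)\mathcal Q_0+\vartheta\mathcal Q_1-(1-\vartheta+\vartheta r-r^\vartheta)\,f_-\psi_+\ge0.\tag{11}$$
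We treat finite $\Delta$. The two infinite gaps follow by continuity.

**The form $\mathcal Q_1$.** We have
$$\mathcal Q_1=\frac{(Qm+d)^2}Q-\frac{2\psi_+(Qm+d)}{1+Q}+Pm'^2+\frac{d'^2}P .$$
The first two terms sum to at least $-Q\psi_+^2/(1+Q)^2$. The last two sum to at least $P\psi_+^2/(1+P^2)$, by Cauchy–Schwarz. Since $Q\le P\le1$, it follows that $\mathcal Q_1\ge0$.

**The form $\mathcal Q_0$.** Put $a=1/Q-1$, $b=1/P-1$ and $y=d'-d$. Expanding gives
$$\mathcal Q_0=Qm^2+Pm'^2+2\big(\beta m+(1-\beta)m'\big)y+y^2+ad^2+bd'^2 .$$
Let $\xi=m+\beta y/Q$ and $\xi'=m'+(1-\beta)y/P$. Complete the squares and use $ad^2+bd'^2\ge\frac{ab}{a+b}y^2$. This yields
$$\mathcal Q_0\ge Q\xi^2+P\xi'^2+\frac{2pq-(qa-pb)^2/(a+b)}{(p+q)^2}\,y^2 .$$
The function $z\mapsto2z/(e^{z\Delta}-1)$ takes the values $qa$ at $q$ and $pb$ at $p$, and its derivative lies in $[-1,0]$ for $z>0$. Thus $0\le qa-pb\le p-q$. Also $qa-pb\le q(a+b)$. So $(qa-pb)^2/(a+b)\le q(p-q)$, and
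$$\mathcal Q_0\ge Q\xi^2+P\xi'^2+\beta y^2\ge0 .$$
Next,
$$f_-+\psi_+=\xi+\xi'-\big(\beta a+(1-\beta)b\big)y,\qquad 0\le\beta a+(1-\beta)b\le2\beta a .$$
By Cauchy–Schwarz,
$$4f_-\psi_+\le(f_-+\psi_+)^2\le\Big(\frac1Q+\frac1P+4\beta a^2\Big)\mathcal Q_0\le2(1+a)(2+a)\,\mathcal Q_0=\frac{4(1+r)}{(1-r)^2}\,\mathcal Q_0.\tag{12}$$

**Conclusion.** The function $\vartheta\mapsto1-\vartheta+\vartheta r-r^\vartheta$ is concave and vanishes at $0$ and $1$. Its tangent at $1$ and the inequality $\ln r\le-2(1-r)/(1+r)$ give
$$0\le1-\vartheta+\vartheta r-r^\vartheta\le(1-\vartheta)(1-r+r\ln r)\le(1-\vartheta)\frac{(1-r)^2}{1+r}.$$
Together with Eq. (12) and $\mathcal Q_0,\mathcal Q_1\ge0$, this proves Eq. (11). ∎

### A.3 Proof of Proposition 1

It suffices to treat one neuron. By Eq. (6), $S_\theta$ is affine in each $\theta[t]$ separately. It is therefore a convex combination of operators with binary masks, and we may assume that $\theta$ is the indicator of $\{t_1<\dots<t_L\}$.

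Let $F=(\hat I[t_k])_k$. By Eq. (6), the sequence $S_\theta I$ equals $(DF)_k/h$ at $t_k$ and vanishes elsewhere. Hence
$$\|S_\theta I\|_*=h^{-1}\|C^{1/2}DF\|_2,\qquad C_{jk}=\frac1{2\pi}\int_{-\pi}^\pi e^{i\omega(t_j-t_k)}k_mk_s\,d\omega .$$
Fourier inversion and Cauchy–Schwarz give $\zeta^\top F\le\|I\|_\circ(\zeta^\top C\zeta)^{1/2}$ for all $\zeta\in\mathbb R^L$. Equivalently, $\|C^{-1/2}F\|_2\le\|I\|_\circ$. It remains to prove
$$\|C^{1/2}DC^{1/2}\|_2\le1/\mathrm{AGM}(\tau_m,\tau_s).\tag{13}$$

Let $\tau(\phi)=(\tau_m^2\cos^2\phi+\tau_s^2\sin^2\phi)^{1/2}$. Then
$$k_mk_s=\frac2\pi\int_0^{\pi/2}\frac{d\phi}{N_{\tau_m}\cos^2\phi+N_{\tau_s}\sin^2\phi}=\frac2\pi\int_0^{\pi/2}\frac{d\phi}{N_{\tau(\phi)}}.$$
If $\tau=\frac{1+\rho}{2(1-\rho)}$, then $2\tau/N_\tau$ is the Poisson kernel, whose Fourier coefficients are $\rho^{|t|}$. Thus $C=\int C_\rho\,d\nu(\rho)$ for a positive measure $\nu$ on $[\mu,\lambda]$. By Eq. (2), its mass is
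$$|\nu|=\frac2\pi\int_0^{\pi/2}\frac{d\phi}{2\tau(\phi)}=\frac1{2\,\mathrm{AGM}(\tau_m,\tau_s)}.$$

Lemma 2 says that $C_\rho^{1/2}D^\top C_{\rho'}DC_\rho^{1/2}\preceq4\,\mathrm{Id}$. Integrating in $\rho'$ gives $\|C^{1/2}DC_\rho^{1/2}\|_2^2\le4|\nu|$. Equivalently, $C^{1/2}DC_\rho D^\top C^{1/2}\preceq4|\nu|\,\mathrm{Id}$. Integrating in $\rho$ gives $\|C^{1/2}DC^{1/2}\|_2\le2|\nu|$, which is Eq. (13). ∎

## Appendix B: Proof of Theorem 1 and Theorem 2

### B.1 Proof of Theorem 1

Let $a=\Phi(WGs+x)$. By Eq. (5), some mask satisfies
$$s-a^*=S_\theta WG(s-a^*)+(s-a).$$
Set $\theta[t]=0$ for $t>T$. Let $\zeta$ be the sequence with $\hat\zeta=(\hat s-\hat a)\mathbf 1_{[1,T]}$, and define $e$ recursively by
$$e=S_\theta WGe+\zeta.\tag{14}$$
Then $e$ is supported in $[1,T+1]$, and by causality it equals $s-a^*$ up to time $T$.

The matrix $W$ acts separately at each frequency, so $\|WGe\|_\circ\le\gamma\|e\|_*$. Proposition 1 gives
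$$\|e\|_*\le\frac\gamma\Gamma\|e\|_*+\|\zeta\|_* .$$
By Lemma 1, Eq. (7) and $h<1/\tau_m$,
$$\|\zeta\|_*\le\sqrt{\tau_m/\tau_s}\;h\sqrt{nT}\le\sqrt{nT/(\tau_m\tau_s)} .$$
The theorem follows from $\|\hat e\|_2\le\|e\|_*$. ∎

### B.2 Proof of Theorem 2

(a) Extend the mask and an input $y$ by zero after time $T$, and let $e=S_\theta(WGe+y)$. Proposition 1 and Eq. (7) give $\Gamma\|e\|_*\le\gamma\|e\|_*+\|y\|_2$. Since $\mathcal J_\theta y$ is the restriction of $\hat e$ to $[1,T]$, the first bound follows.

For the second bound, let $\beta=1+ch$ and let $B$ be multiplication by $\beta^t$. For $\rho\le\lambda$ we have $1-\beta\rho\ge(1-c)(1-\rho)>0$. Conjugation by $B$ replaces $\lambda$ with $\beta\lambda$ in $S_\theta$, and it maps $K_\rho$ to $\frac{1-\rho}{1-\beta\rho}K_{\beta\rho}$. Therefore
$$B\mathcal J_\theta B^{-1}=\frac{1-\lambda}{1-\beta\lambda}\,\mathcal J'_\theta,$$
where $\mathcal J'_\theta$ belongs to the parameters $\beta\lambda$, $\beta\mu$ and $W'=\beta\frac{1-\mu}{1-\beta\mu}W$.

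Since $c\le1/8$, we have $\|W'\|_2\le(1+3c)\gamma$. The AGM is increasing and homogeneous, and
$$\Gamma=\mathrm{AGM}\Big(\frac{1+\lambda}2,\ \frac{(1-\lambda)(1+\mu)}{2(1-\mu)}\Big).$$
So the new threshold satisfies $\Gamma'\ge(1-c)\Gamma$, and $\Gamma'-\|W'\|_2\ge(\Gamma-\gamma)/2$. The first bound now gives
$$\|B\mathcal J_\theta B^{-1}\|_2\le\frac87\cdot\frac2{\Gamma-\gamma}<\frac3{\Gamma-\gamma}.$$
Restricting to the stated block gives the factor $\beta^{-D}$.

(b) Each variable $z_i[t]$ of the equilibrium path is a Lipschitz function of $\alpha$. Its derivative vanishes almost everywhere on the set where $z_i[t]\in\{0,1\}$. Hence $\dot a^*=\theta\dot z$ for almost every $\alpha$, and so
$$\dot a^*=S_\theta\big(WG\dot a^*+\dot WGa^*+\dot x\big).$$
By Eq. (8), the integral in the statement equals $\mathcal L(\hat a_1^*)-\mathcal L(\hat a_0^*)$. Apply Theorem 1 at both endpoints. ∎

## Appendix C: A Memory Cell with Weak Connections

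Fix a fine-step limit with ratio $\varepsilon$. We use the slow time $\mathsf t=ht$ and the continuous filters
$$(\mathcal K_\varepsilon f)(\mathsf t)=\int_0^\infty e^{-v}f(\mathsf t-\varepsilon v)\,dv .$$
Since $hu=\hat I-\hat s$, the firing rule in Eq. (1) reads
$$s[t]=1\iff\hat I[t]\ge\lambda\hat s[t-1]+h.\tag{15}$$

### C.1 Construction

A *cell* consists of $n_0$ neurons, a matrix $W_0$, a period $2\Delta$, and two firing patterns. In pattern $\pm$, neuron $j$ fires on a closed periodic set $U_j^\pm$. Each such set is empty, is the whole line, or has one interval per period. The sets $U_j^+$ and $U_j^-$ are disjoint and not both empty. Put $A_j^\pm=\mathcal K_1\mathbf 1_{U_j^\pm}$, which is 1-Lipschitz.

We require a function $Y$ and numbers $0\le\underline A<\overline A\le1$ and $m>0$ with the following properties.

- **(C1)** $W_0\mathcal K_\varepsilon A^\pm=\pm Y$.
- **(C2)** On $U_j^\pm$ we have $A_j^\pm\le\overline A$, $A_j^\mp\ge\underline A$ and $\pm Y_j\ge\frac12(\overline A-\underline A)+m$.
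- **(C3)** $A_0^+(0)=\overline A$ and $A_0^-(0)=\underline A$.

**Lemma 3.** *If $\gamma_0>\gamma_+(\varepsilon)$, there is a cell with $\|W_0\|_2\le\gamma_0$.*

*Proof.* If $\gamma_0>1$, take two neurons and $W_0=\frac{\gamma_0}2\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$. Let $U_0^+=U_1^-=\mathbb R$ and $U_0^-=U_1^+=\emptyset$. The conditions hold with $\overline A=1$, $\underline A=0$ and $m=(\gamma_0-1)/2$.

Otherwise $\gamma_0\Lambda(\varepsilon)>1$. Put $H_k=[(1+i\omega_k)(1+i\varepsilon\omega_k)]^{-1}$. Choose $\Delta$ and $k_0$ so that
$$\gamma_0\,\frac{1+e^{-\Delta}}\Delta\,\Sigma>1,\qquad \Sigma:=\sum_{k\text{ odd},\ |k|\le k_0}|H_k|.\tag{16}$$
Let $0<\delta\le\Delta/(2k_0)$ and $N>k_0$. Take $n_0=2N$ neurons, indexed modulo $2N$, with
$$U_j^+=[-\delta,0]+j\Delta/N+2\Delta\mathbb Z,\qquad U_j^-=U_j^++\Delta .$$
The function $A_0^+$ rises on $[-\delta,0]$ and decays exponentially elsewhere. So (C3) and the first two inequalities in (C2) hold with
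$$\overline A=\frac{1-e^{-\delta}}{1-e^{-2\Delta}},\qquad\underline A=e^{-\Delta}\overline A,\qquad\text{and}\qquad\frac{\overline A-\underline A}2\le\frac\delta{2(1+e^{-\Delta})}.\tag{17}$$

Let $\varphi_k=(e^{-i\pi kj/N})_j$ and $\chi_k=\frac1{2\Delta}\int_{-\delta}^0e^{-i\omega_kv}dv$. Then
$$\mathcal K_\varepsilon A^\pm(\mathsf t)=\sum_{k\in\mathbb Z}(\pm1)^k\chi_kH_ke^{i\omega_k\mathsf t}\varphi_k .$$
Let $W_0$ be the circulant matrix with eigenvalue $\gamma_0\overline{H_k}/|H_k|$ on $\varphi_k$ for odd $|k|\le k_0$, and eigenvalue zero on the other residues modulo $2N$. This matrix is real and has norm $\gamma_0$. It retains only odd $k$, so (C1) holds. Moreover,
$$Y_j(\mathsf t)=Y_0(\mathsf t-j\Delta/N),\qquad Y(\mathsf t+\Delta)=-Y(\mathsf t).$$

It remains to bound $Y_0$ from below on $[-\delta,0]$. The terms with $|k|\le k_0$ contribute
$$\frac{\gamma_0}{2\Delta}\int_{-\delta}^0\ \sum_{k\text{ odd},\,|k|\le k_0}|H_k|\cos\big(\omega_k(\mathsf t-v)\big)\,dv .$$
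All other nonzero terms have $|k|>N$, and $|\chi_kH_k|\le\Delta/(\pi k)^2$. Hence
$$Y_0\ge\frac{\gamma_0\delta\Sigma}{2\Delta}\cos(\omega_{k_0}\delta)-\frac{\gamma_0\Delta}N\qquad\text{on }[-\delta,0].\tag{18}$$
Choose $\delta$ small and then $N$ large. By Eq. (16), the right side of Eq. (18) then exceeds the last bound in Eq. (17). This gives $m>0$. ∎

### C.2 Spiking Dynamics of a Cell

The *output* of a cell is $o=W_0G\hat s$. Let $C_0=\max(1,\|W_0\|_{\infty\to\infty})$. Then $\|o[t]\|_\infty\le C_0$, $\|Y(\mathsf t)\|_\infty\le C_0$ and $m\le C_0$.

For $\delta'>0$, let $Z_j$ be the set of times whose distance to $U_j^+\cup U_j^-$ lies in $(0,\delta')$. Add a silent pattern with $U_j^0=\emptyset$ and $A^0=0$. For $c\in\{+1,-1,0\}$, the cell *obeys* $c$ at step $t$ if, for every $j$,
$$\hat I_j[t]\ge A_j^c(ht)\ \text{ when }ht\in U_j^c,\qquad \hat I_j[t]\le A_j^c(ht)\ \text{ when }ht\notin U_j^c\cup Z_j .$$
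Given $0<\eta\le C_0$, put $S=2\ln(8C_0/\eta)$. The cell *holds* $c$ at step $t$ if it obeyed $c$ at each of the last $\lceil S/h\rceil$ steps.

**Lemma 4.** *There is $\delta'>0$ such that, eventually, every cell that holds $c$ at step $t$ satisfies*
$$\|\hat s[t]-A^c(ht)\|_\infty\le\eta,\qquad\|o[t+1]-cY(ht+h)\|_\infty\le\eta .$$

*Proof.* Fix a neuron $j$ and let $\chi[t]=\mathbf 1_{U_j^c}(ht)$ for $t\in\mathbb Z$. By convergence of Riemann sums, $\epsilon:=\sup_t|\hat\chi[t]-A_j^c(ht)|\to0$. The error $e=\hat s_j-\hat\chi$ satisfies
$$e[t]=\lambda e[t-1]+h(s_j[t]-\chi[t]).$$
Consider a step at which the cell obeys $c$ and $ht\notin Z_j$.

- If $\chi[t]=1$ and $s_j[t]=0$, then Eq. (15) gives $-h-\epsilon\le e[t]\le\lambda e[t-1]$.
- If $\chi[t]=0$ and $s_j[t]=1$, then Eq. (15) gives $\lambda e[t-1]\le e[t]\le\epsilon$.
- Otherwise $e[t]=\lambda e[t-1]$.

So $|e[t]|\le\max(\lambda|e[t-1]|,\,h+\epsilon)$ at such steps. When $ht\in Z_j$, we still have $|e[t]|\le\lambda|e[t-1]|+h$. By induction, after $k$ consecutive steps of obedience,
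$$|e[t]|\le\lambda^k+h+\epsilon+h\sum_{i\ge0}\lambda^i\mathbf 1_{Z_j}(ht-hi).$$
The last term is at most $4\delta'/(1-e^{-2\Delta})+o(1)$, uniformly in $t$.

In the second half of the holding window, $\lambda^k\le e^{-S/2}+o(1)$. Since $\mu\le\lambda$, the filter $G$ gives total weight at most $e^{-S/2}+o(1)$ to earlier steps. In slow time, the kernel of $G$ converges weakly to that of $\mathcal K_\varepsilon$. As $A^c$ is bounded and Lipschitz, $G$ applied to its samples approximates $\mathcal K_\varepsilon A^c$ uniformly. Both errors in the lemma are therefore at most
$$C_0\Big(2e^{-S/2}+\frac{4\delta'}{1-e^{-2\Delta}}\Big)+o(1).$$
The term $2C_0e^{-S/2}$ equals $\eta/4$. Choose $\delta'$ so that the other term is also $\eta/4$. ∎

We use two basic waveforms, with a large constant $R$. The *mute* waveform is the constant $-R$. The *clock* is
$$X_j^{\rm clk}(\mathsf t)=\tfrac12(\overline A+\underline A)-R\min\big(1,\ \mathrm{dist}(\mathsf t,U_j^+\cup U_j^-)/\delta'\big).$$
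The *drive* of a cell is $\hat I$ minus its basic waveform. We always choose $R$ so that all drives are bounded by $R-1$. A muted cell then obeys $0$. For clocked cells we have the following rule.

**Rule.** *Let $c=\pm1$ and $\kappa\ge1$. If the drive of a clocked cell at step $t$ is within $\kappa m$ of $\kappa cY(ht)$ in every coordinate, then the cell obeys $c$ at step $t$.*

Indeed, (C2) gives $\hat I_j\ge\overline A\ge A_j^c$ on $U_j^c$, and $\hat I_j\le\underline A\le A_j^c$ on $U_j^{-c}$. At all other times outside $Z_j$, we have $\hat I_j\le0\le A_j^c$.

## Appendix D: Proof of Theorem 3 and Corollary 1

### D.1 Proof of Theorem 3

Part (a) follows from Theorem 1, since $\Gamma\to\mathrm{AGM}(1,\varepsilon)$ and the hypothesis forces $\varepsilon>0$.

**Part (b): two nearby inputs.** Choose $\gamma_+(\varepsilon)<\gamma_0<\gamma$. Take one cell from Lemma 3, with $W=W_0$ and $\eta=m/2$. Let $w=2C_0/m$. Let $\psi$ be a Lipschitz function with values in $[0,w]$, supported in $[1,S+4]$ and equal to $w$ on $[2,S+3]$. For $\alpha\in[-1,1]$, present
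$$X^\alpha(\mathsf t)=\min(1,\mathsf t)\,X^{\rm clk}(\mathsf t)+\alpha\psi(\mathsf t)Y(\mathsf t),\qquad R=(w+1)C_0+1 .$$

Suppose $\alpha=\pm1$. On $[2,S+3]$, the drive is within $C_0\le wm$ of $\alpha wY$, so the cell comes to hold $\alpha$. Whenever it holds $\alpha$, its next drive is within $m/2$ of $(1+\psi)\alpha Y$. By induction it holds $\alpha$ forever.

Let $\mathcal S$ be the set of $\alpha$ for which the cell holds $+1$ at some slow time after $S+4$. The same induction shows that it then holds $+1$ forever. We have $1\in\mathcal S$. Also $-1\notin\mathcal S$, since by (C2) the output cannot stay within $m/2$ of both $Y$ and $-Y$. As $[-1,1]$ is connected, there are $\alpha\in\mathcal S$ and $\alpha'\notin\mathcal S$ that are arbitrarily close. Let $s$ and $s'$ be their spike trains.

In the run with $\alpha'$, every late block of $\lceil S/h\rceil$ steps contains a step at which $+1$ is not obeyed. At that step the Rule gives $\|o'-Y\|_\infty>m$, while $\|o-Y\|_\infty\le m/2$. Thus some coordinate of $G(\hat s-\hat s')$ has modulus at least $2b$, where $b=m/(4C_0)\le1/4$.

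This coordinate changes by at most $2h$ per step. Its modulus therefore stays at least $b$ for at least $b/(2h)$ steps. For small $h$, such a stretch occurs within every late block of $\lfloor(S+1)/h\rfloor$ steps. Since $G$ is a causal contraction of $\ell^2$,
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\|\hat s[t]-\hat s'[t]\|_2^2\ge\frac{b^3}{2(S+1)}.\tag{19}$$
This proves the second statement in (b).

**Part (b): the error of the equilibrium path.** Add $n_0$ auxiliary neurons and use
$$W=\begin{pmatrix}W_0&\gamma_1\mathrm{Id}\\0&0\end{pmatrix},\qquad\gamma_1=\gamma-\gamma_0 .$$
Then $\|W\|_2\le\gamma$. The difference $x^\alpha-x^{\alpha'}$ of the two input currents has finite support and vanishes at $t=1$. It can therefore be written as $\gamma_1G(p^+-p^-)$, with nonnegative, finitely supported sequences $p^\pm$. By taking $|\alpha-\alpha'|$ small, we can make the sum of all their entries less than 1.

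Compare the inputs $(x^\alpha,p^-)$ and $(x^{\alpha'},p^+)$. The auxiliary spiking neurons never fire, so the cell produces $s$ and $s'$ as before. The auxiliary rate neurons output exactly $p^-$ and $p^+$. Since
$$x^\alpha+\gamma_1Gp^-=x^{\alpha'}+\gamma_1Gp^+,$$
the cell has the same equilibrium path in both cases. Eq. (19) and the triangle inequality give, eventually,
$$\mathcal E(\gamma)\ge\frac14\sqrt{\frac{b^3}{n_0(S+1)}}.\tag{20}$$

**Part (c).** The lower bound on $\gamma_+$ follows from (a) and (b). For $\varepsilon=0$, the series in Eq. (9) diverges, so $\gamma_+(0)=0$. For $\varepsilon>0$, let $\Delta\to\infty$ in Eq. (9) and substitute $\omega=\tan\phi$. This gives
$$\Lambda(\varepsilon)\ge\frac1{2\pi}\int_{\mathbb R}\frac{d\omega}{\sqrt{(1+\omega^2)(1+\varepsilon^2\omega^2)}}=\frac1{2\,\mathrm{AGM}(1,\varepsilon)}.$$
Finally, for fixed $\Delta$, the series in Eq. (9) equals $\frac\Delta\pi\ln(1/\varepsilon)+O_\Delta(1)$ as $\varepsilon\to0$, by comparison with the same integral. Hence
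$$\liminf_{\varepsilon\to0}\frac{\Lambda(\varepsilon)}{\ln(1/\varepsilon)}\ge\frac{1+e^{-\Delta}}\pi .$$
Let $\Delta\to0$, and combine this with the lower bound on $\gamma_+$ and Eq. (2). ∎

### D.2 Proof of Corollary 1

**Lower bound.** In Lemma 3 take $\varepsilon=0$, $\Delta=1$ and $\gamma_0=\gamma/2\le1/2$. Choose $k_0=e^{O(1/\gamma)}$ so that $\gamma_0\Sigma\ge8$. Let $\delta=1/(3k_0)$ and $N=3k_0$.

Eq. (18) gives $Y_0\ge3\delta/2$ on $[-\delta,0]$, and Eq. (17) then allows $m=\delta$. Also $n_0=6k_0$, $C_0\le\sqrt{n_0}$ and $S=O(\ln k_0)$. The right side of Eq. (20) is therefore at least $k_0^{-O(1)}$.

**Upper bound.** Choose $\varepsilon$ with $\mathrm{AGM}(1,\varepsilon)=2\gamma$. By Eq. (2), $\varepsilon=e^{-\Theta(1/\gamma)}$. Introduce an auxiliary synapse $G'$ with time constant $\tau_s'=\varepsilon\tau_m$. We use its response $k_s$, its norms and its threshold $\Gamma'\to2\gamma$. Proposition 1 applies to these norms because $S_\theta$ does not depend on the synapse.

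The actual $G$ is a pure delay. The frequency response of $G-G'$ has modulus at most $2\tau_s'|\sin(\omega/2)|\,k_s$. Since $4\tau_s'^2\sin^2(\omega/2)\,k_sk_m\le\varepsilon$, we get
$$\|(G-G')y\|_\circ\le\sqrt\varepsilon\,\|y\|_2 .$$
Split $G=G'+(G-G')$ in Eq. (14). By causality, the second part involves only the restriction of $e$ to $[1,T]$, whose entries are bounded by 1. Hence
$$\Gamma'\|e\|_*\le\gamma\|e\|_*+\gamma\sqrt{\varepsilon nT}+\Gamma'\sqrt{nT/(\varepsilon\tau_m^2)} .$$
Letting $\lambda\to1$ gives $\limsup\mathcal E(\gamma)\le\sqrt\varepsilon$. ∎

## Appendix E: Proof of Theorem 4

By adding unreachable states, we may assume that the state set $\mathsf Q$ has at least three elements. Encode $q$ by the vector $c^q\in\{\pm1\}^{\mathsf Q}$ whose only positive entry is at $q$. These vectors form a basis. So each letter $\ell$ has a matrix $L_\ell$ that maps the code of every state to the code of its successor.

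Fix $\gamma_+(\varepsilon)<\gamma_0<\gamma$, a cell from Lemma 3, and $w=2C_0/m$.

**Architecture.** A *bank* has one group of cells for each $p\in\mathsf Q$. Its output is the list of the average outputs of its groups. It *holds* $c^q$ if every cell of each group $p$ holds $c_p^q$. The layers are arranged in a cycle as follows.

| Layer | Feedback that it receives |
|---|---|
| Register $\mathsf R$ | $\mathsf R+w\,\mathsf C_k$ |
| Layer $\mathsf G$, with one bank $\mathsf G_\ell$ per letter | $L_\ell\,\mathsf R$ in bank $\mathsf G_\ell$ |
| Register $\mathsf R'$ | $\mathsf R'+w\sum_\ell\mathsf G_\ell$ |
| Relay $\mathsf C_1$ | $\mathsf R'$ |
| Relay $\mathsf C_i$, for $2\le i\le k$ | $\mathsf C_{i-1}$ |

In the right column, names stand for outputs, and each cell in group $p$ receives component $p$. The full weight matrix has the form $W=M\otimes W_0$. We call $\mathsf G_\ell$ and $\mathsf C_k$ *gates*.

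**Spectral norm.** Let each group in layer $l$ contain $N_l$ cells. The block of $M$ from layer $l$ to layer $l'$ has norm $\sqrt{N_{l'}/N_l}$ times the norm of the corresponding matrix in the table. Let $B\ge1$ bound the norms of these matrices and the absolute row sums of $M$. It does not depend on $k$ or on the group sizes.

Choose rational numbers $\varrho>1$ and $\epsilon>0$ with $\gamma_0(\varrho+B\epsilon)\le\gamma$. Let the ratio $N_{l'}/N_l$ be $\epsilon^2$ across each of $\mathsf R\to\mathsf G$, $\mathsf G\to\mathsf R'$ and $\mathsf R'\to\mathsf C_1$. Let it be $\varrho^2$ between consecutive relays. For large $k$, the remaining ratio, across $\mathsf C_k\to\mathsf R$, is $\epsilon^{-6}\varrho^{-2(k-1)}\le\epsilon^2$.

The self-connections of the registers and the relay chain form a direct sum of norm at most $\varrho$. The other four blocks have distinct source layers and distinct target layers, so their sum has norm at most $B\epsilon$. Hence $\|W\|_2\le\gamma$.

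Multiply all group sizes by a common factor so that they are integers of size at least $2wC_0/m$. This leaves the norm bounds unchanged. Put $R=(B+w)C_0+1$, and apply Lemma 4 with
$$\eta=\min\Big(\frac m{2B},\ \frac{\overline A-\underline A}4\Big).$$
Cells that hold a value then contribute a total error of at most $m/2$ to any drive. A single gate cell, whatever it does, contributes at most $m/2$ to the drive of a register.

**Processing a letter.** Registers and the relays $\mathsf C_1,\dots,\mathsf C_{k-1}$ always receive the clock. A gate cell is switched between mute and clock by linear interpolation over one unit of slow time.

Assume that $\mathsf R$ holds $c^q$ and that all gate cells are muted and hold $0$. By the Rule, a register keeps its value as long as the gates feeding it hold $0$. Let $q'$ be the successor of $q$ under the letter $\ell$.

1. Switch $\mathsf G_\ell$ to the clock. The drive of its group $p$ is within $m/2$ of $c_p^{q'}Y$. After a further time $S+1$, it holds $c^{q'}$.
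2. Whatever $\mathsf R'$ did before, the drive of its group $p$ is now within $C_0+m/2\le wm$ of $wc_p^{q'}Y$. After another time $S+1$, it holds $c^{q'}$.
3. Mute the cells of $\mathsf G_\ell$ one at a time, waiting $S+1$ after each switch. At every step, at most one of these cells holds neither its previous value nor $0$. The drive of group $p$ of $\mathsf R'$ therefore stays within $m$ of $\kappa c_p^{q'}Y$ for some $\kappa\ge1$. By induction on the steps, $\mathsf R'$ keeps holding $c^{q'}$.
4. Wait for time $k(S+1)$. The relays $\mathsf C_1,\dots,\mathsf C_{k-1}$ come to hold $c^{q'}$ one after another.
5. Repeat steps 1–3 with $\mathsf C_k$ in place of $\mathsf G_\ell$ and $\mathsf R$ in place of $\mathsf R'$.

The assumption now holds with $q'$ in place of $q$. The waveform that we used depends only on $\ell$.

**Start and readout.** The start waveform moves continuously from zero to the configuration in which the gates are muted and all other cells are clocked. It waits for time $S+1$, so that the gates hold $0$. It then adds $\psi\,c_p^{q_0}Y$ to each group $p$ of $\mathsf R$, where $q_0$ is the initial state. The amplitude $\psi$ rises linearly to $w$, stays there for time $S+1$, and returns linearly to zero. As in step 2, $\mathsf R$ comes to hold $c^{q_0}$. It keeps this value by the Rule with $\kappa=1+\psi$.

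Pad all waveforms to a common duration $D\in2\Delta\mathbb N$. They then join continuously, and the assumption holds after every letter, by induction.

Let $i_q$ be neuron $0$ of any cell in group $q$ of $\mathsf R$. Consider its rate at the last step of a letter. By Lemma 4 and (C3), this rate is within $\eta+h$ of $\overline A$ if the state is $q$, and within $\eta+h$ of $\underline A$ otherwise. The theorem holds with $\overline b=(2\overline A+\underline A)/3$ and $\underline b=(\overline A+2\underline A)/3$. ∎

## Appendix F: Discussion of Limitations

All results concern reset by subtraction and common time constants with $\tau_s\le\tau_m$. Theorem 1 bounds an average over neurons and time, and it is informative only when $\tau_m\tau_s$ is large. For $0<\varepsilon<1$ we locate the threshold only within a factor of two.

Theorems 3(b) and 4 are worst-case statements in the fine-step limit. They use designed weights and inputs, and for small $\gamma$ the networks are very wide and the margins are small. They do not show that typical trained networks behave in this way.

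Unlike static IDE, the gradient in Eq. (8) requires storing masks and rates over a time window. We report no experiments.
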